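\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{Admissibility in Error Exponents for Cox Test of Separate Parametric Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized likelihood ratio test of two separate families attains the Chernoff index, the best decay rate of the maximal error probabilities. It is asked here whether its rates at individual parameter values can be raised without lowering any of them. For compact smooth families whose log-likelihood ratios are not collinear, we show that the test cannot be improved if and only if every member of each family lies at the same Chernoff distance from the other family. An explicit modification multiplies no error probability by more than $1+e^{-\sqrt n}$, and reduces the error exponentially at every parameter outside the critical pairs of the Chernoff index. The same improvement applies to Bayes factors, to information criteria, and to every rule that selects the closer family under misspecification. Necessary conditions are derived for the optimality of Cox's centered statistic, and they are shown to fail for the lognormal against the exponential family. For two linear regression models of equal dimension, an admissible improvement of least squares is found in closed form. The worst-case relative efficiency of least squares is exactly $2(\sqrt2-1)$.
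\end{abstract}

\section{Introduction}

The problem of separate families goes back to Cox \cite{cox61,cox62}. One observes an independent sample $X_1,\dots,X_n$ from a density $f$ with respect to a measure $\mu$, and must decide between
$$H_0: f\in\{g_\theta:\theta\in\Theta\}\quad\mbox{and}\quad H_1: f\in\{h_\gamma:\gamma\in\Gamma\}.$$
We write $\Omega$ for the disjoint union of $\Theta$ and $\Gamma$, $f_\omega$ for the density indexed by $\omega\in\Omega$, and $L_n(\omega)=\prod_{i}f_\omega(X_i)$. The generalized likelihood ratio test rejects $H_0$ when
$$LR_n=\frac{\max_\gamma L_n(\gamma)}{\max_\theta L_n(\theta)}>1.$$

Cox \cite{cox13} suggested that the optimality of such tests is a matter for large deviation theory. Li, Liu and Ying \cite{LLY} took up the suggestion and proved two kinds of results. First, the maximal error probabilities of the test decay at the rate $\rho=\min_{\theta,\gamma}\rho_{\theta\gamma}$, where $\rho_{\theta\gamma}$ is the index of Chernoff \cite{chernoff} for $g_\theta$ against $h_\gamma$. No test has a better rate. Second, they computed the decay rate at a fixed parameter value, which is usually larger than $\rho$. The second result comes with no optimality statement, and we ask whether one holds.

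A test $C$ is a sequence of rejection regions $C_n$. Its risk is $R(C_n,\theta)=P_\theta(C_n)$ on $\Theta$ and $R(C_n,\gamma)=P_\gamma(C_n^c)$ on $\Gamma$. Its \emph{exponent} is
$$e_C(\omega)=\liminf_{n\to\infty}-n^{-1}\log R(C_n,\omega).$$
We call $C$ \emph{admissible} if no test $C'$ has $e_{C'}\ge e_C$ on $\Omega$ with strict inequality somewhere. The word is used in this sense throughout. Is the generalized likelihood ratio test admissible?

Much of the literature on composite exponents concerns the worst case over each hypothesis; see \cite{PS,MSW} and, recently, \cite{VE}. The closest earlier work on individual exponents is in information theory. Zeitouni, Ziv and Merhav \cite{ZZM} gave conditions for the optimality of the generalized likelihood ratio test of a simple null hypothesis on a finite alphabet, and an example in which it is not optimal. Erez and Feder \cite{EF} constructed uniform improvements of the test for linear Gaussian channels. Thus it is known that the test can be inadmissible. The description of attainable exponents by disjoint Kullback--Leibler balls originates with Hoeffding \cite{hoeffding} and was developed in \cite{LM,tuncel}. The device of dividing each likelihood by a reference risk is due to Feder and Merhav \cite{FM}. We use both ideas. To our knowledge, the separate families for which the test is admissible have not been determined.

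We show that admissibility is exceptional. Under a non-collinearity condition, it holds if and only if the families are \emph{parallel}, meaning that
\begin{equation}\label{parallel}
\min_{\gamma'}\rho_{\theta\gamma'}=\min_{\theta'}\rho_{\theta'\gamma}=\rho\qquad\mbox{for all }\theta\mbox{ and }\gamma .
\end{equation}
In that case all tests attaining the Chernoff index have the same exponent. Hence the generalized likelihood ratio test is admissible only when there is nothing to choose among minimax tests. Otherwise, a single test improves on it exponentially at every parameter that does not belong to a critical pair of $\rho_{\theta\gamma}$. For the lognormal and exponential families of \cite{LLY}, only finitely many parameters are excluded.

The proof uses one property of the test: when neither family is correct, it selects the one that is closer in Kullback--Leibler divergence. The conclusion therefore extends to Bayes factors, AIC and BIC. The main technical step identifies the points at which two Kullback--Leibler balls can touch across the decision boundary. Maximum likelihood estimators need not be unique there, so the boundary need not be smooth. We handle this by an extreme point argument.

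Section \ref{SecMain} contains the main results. Section \ref{SecExt} treats misspecification, Bayes factors and Cox's centered statistic. Section \ref{SecLin} solves the problem for two linear regression models of equal dimension. Examples are in Section \ref{SecEx} and closing remarks in Section \ref{SecEnd}. The proofs are in the appendices.

\section{Main results}\label{SecMain}

\subsection{Attainable exponents -- a review}

The following conditions are in force except in Section \ref{SecLin}. Identities between functions of $x$ are understood $\mu$-almost everywhere.

\begin{itemize}
\item[A1] $\Theta$ and $\Gamma$ are compact metric spaces. For each $x$, $f_\omega(x)$ is positive and continuous in $\omega$. No $g_\theta$ equals an $h_\gamma$.
\item[A2] With $\bar f=\sup_\omega f_\omega$ and $W=\sup_{\omega,\omega'}|\log(f_\omega/f_{\omega'})|$, we have $\int\bar f\,(1+W)\,d\mu<\infty$.
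\end{itemize}

Put $l_{\theta\gamma}=\log(h_\gamma/g_\theta)$ and
$$\psi_{\theta\gamma}(z)=-\log\int g_\theta^{1-z}h_\gamma^z\,d\mu,\qquad 0\le z\le1.$$
Let $Q^z_{\theta\gamma}$ have density proportional to $g_\theta^{1-z}h_\gamma^z$. The function $\psi_{\theta\gamma}$ is strictly concave and vanishes at $0$ and $1$. Its maximum is $\rho_{\theta\gamma}$, and $Q_{\theta\gamma}$ denotes $Q^z_{\theta\gamma}$ at the maximizing $z$. By compactness, $\rho>0$. A pair with $\rho_{\theta\gamma}=\rho$ is called a \emph{closest pair}.

Let $\cQ$ be the convex set of distributions $Q$ for which $E_QW$ and the Kullback--Leibler divergences $D_Q(\omega)=D(Q\|f_\omega)$ are finite. By dominated convergence, each $D_Q$ is continuous, and $D_{Q^z_{\theta\gamma}}(\omega)$ is jointly continuous in $(z,\theta,\gamma,\omega)$. Direct calculation gives
\begin{equation}\label{ident}
(1-z)D_Q(\theta)+zD_Q(\gamma)=\psi_{\theta\gamma}(z)+D(Q\|Q^z_{\theta\gamma}),\qquad
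\psi_{\theta\gamma}'(z)=D_{Q^z_{\theta\gamma}}(\gamma)-D_{Q^z_{\theta\gamma}}(\theta).
\end{equation}
For a real function $a$ on $\Omega$, define the \emph{slack}
\begin{equation}\label{slack}
\begin{split}
\sigma_a(\theta,\gamma)&=\max_{0\le z\le1}\{\psi_{\theta\gamma}(z)-(1-z)a(\theta)-za(\gamma)\}\\
&=\min_{Q\in\cQ}\max\{D_Q(\theta)-a(\theta),\,D_Q(\gamma)-a(\gamma)\}.
\end{split}
\end{equation}
The second equality follows from \eqref{ident} and the first-order condition at the maximizing $z$. The minimum is attained at the corresponding $Q^z_{\theta\gamma}$, which we call the \emph{contact distribution}. If that $z$ lies in $(0,1)$, both differences equal $\sigma_a(\theta,\gamma)$ there.

A \emph{profile} is a bounded positive function $a$ on $\Omega$. It is \emph{feasible} if $\sigma_a\ge0$ everywhere, and a pair is then \emph{tight} if $\sigma_a(\theta,\gamma)=0$. For a feasible profile the maximizing $z$ lies in $(0,1)$. Thus \eqref{ident} shows that $D_Q(\theta)\le a(\theta)$ for one $\theta$ implies $a\le D_Q$ on $\Gamma$, and symmetrically. In particular, if $(\theta,\gamma)$ is tight with contact distribution $Q$, then
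\begin{equation}\label{touch}
a\le D_Q\mbox{ on }\Omega,\quad\mbox{with equality at }\theta\mbox{ and }\gamma,
\end{equation}
and every feasible $a'\ge a$ agrees with $a$ at $\theta$ and $\gamma$.

Write $s_a(\theta)=\inf_\gamma\sigma_a(\theta,\gamma)$ and $s_a(\gamma)=\inf_\theta\sigma_a(\theta,\gamma)$. The \emph{weighted likelihood ratio test} $C^a$ rejects when
$$\sup_\gamma e^{na(\gamma)}L_n(\gamma)>\sup_\theta e^{na(\theta)}L_n(\theta).$$
The next proposition puts the ideas of \cite{hoeffding,FM,LM,EF,tuncel} in the form that we need.

\begin{proposition}\label{PropReview}
(i) If $a$ is a feasible, upper semicontinuous profile, then $e_{C^a}\ge a+s_a$.

(ii) If $e_C>0$ on $\Omega$, then $e_C$ is a feasible profile. Such a test is admissible if and only if every parameter belongs to a tight pair for $e_C$.

(iii) Every feasible profile is bounded above by the exponent of an admissible weighted likelihood ratio test.
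\end{proposition}

The constant profile $\rho$ is feasible, its tight pairs are the closest pairs, and $C^\rho$ is the generalized likelihood ratio test.

\subsection{Admissibility of the generalized likelihood ratio test}

For $Q\in\cQ$, let
$$\Delta(Q)=\min_\theta D_Q(\theta)-\min_\gamma D_Q(\gamma).$$

\begin{definition}
A test $C$ is \emph{KL-consistent} if, for $Q\in\cQ$, $Q^n(C_n)\to1$ whenever $\Delta(Q)>0$ and $Q^n(C_n)\to0$ whenever $\Delta(Q)<0$.
\end{definition}

This is the usual aim of model selection under misspecification \cite{vuong}. If $Q\in\cQ$ has density $q$, the uniform law of large numbers gives
\begin{equation}\label{ulln}
\sup_\omega\Big|\frac1n\sum_{i=1}^n\log\frac{q(X_i)}{f_\omega(X_i)}-D_Q(\omega)\Big|\to0\quad\mbox{almost surely under }Q.
\end{equation}
Hence $n^{-1}\log LR_n\to\Delta(Q)$. The same limit holds for the Bayes factor under priors with full support. Comparing either statistic with a threshold $e^{o(n)}$ gives a KL-consistent test; this includes AIC and BIC. Define
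$$r(\theta)=\inf\{D_Q(\theta):\Delta(Q)>0\},\qquad r(\gamma)=\inf\{D_Q(\gamma):\Delta(Q)<0\}.$$

\begin{lemma}\label{LemContact}
The function $r$ is a feasible, upper semicontinuous profile, and $e_C\le r$ for every KL-consistent test. Moreover, $r(\theta)\ge\min_{\gamma'}\rho_{\theta\gamma'}$ and $r(\gamma)\ge\min_{\theta'}\rho_{\theta'\gamma}$.

Let $(\theta,\gamma)$ be tight for $r$, with contact distribution $Q$. Then there are $\bar\theta\in\Theta$ and $\bar\gamma\in\Gamma$, both minimizing $D_Q$ over $\Omega$, such that
$l_{\bar\theta\bar\gamma}\in\spn\{1,l_{\theta\gamma}\}$.
\end{lemma}

Let $\cT$ be the set of parameters that belong to a tight pair for $r$. It is closed, since $\sigma_r$ is lower semicontinuous. Two further conditions allow us to describe it.

\begin{itemize}
\item[A3] Non-collinearity: if $l_{\theta'\gamma'}\in\spn\{1,l_{\theta\gamma}\}$, then $(\theta',\gamma')=(\theta,\gamma)$.
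\item[A4] Each of $\Theta$ and $\Gamma$ has a dense, connected, open subset that is a smooth manifold. On it, $D_Q$ is differentiable for every $Q$ of the form $Q^z_{\theta\gamma}$.
\end{itemize}

\begin{remark}
For exponential families $g_\theta\propto g_0e^{\theta^\top T}$ and $h_\gamma\propto h_0e^{\gamma^\top T'}$, A3 holds if $1$, $\log(h_0/g_0)$ and the coordinates of $T$ and $T'$ are linearly independent. Section \ref{SecRelax} covers families that share sufficient statistics.
\end{remark}

We call $(\theta,\gamma)$ a \emph{critical pair} if both $\theta$ and $\gamma$ minimize $D_{Q_{\theta\gamma}}$ over $\Omega$. Closest pairs are critical, by \eqref{touch}. When differentiation under the integral is allowed,
$$\nabla_\theta\rho_{\theta\gamma}=(1-z)\nabla D_Q(\theta),\qquad \nabla_\gamma\rho_{\theta\gamma}=z\nabla D_Q(\gamma),\qquad Q=Q_{\theta\gamma}=Q^z_{\theta\gamma}.$$
An interior critical pair is therefore a stationary point of the Chernoff index.

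We now construct the improved test. Let $C$ be KL-consistent. Fix $\varepsilon_n\downarrow0$ with $\log\varepsilon_n=o(n)$, for instance $\varepsilon_n=e^{-\sqrt n}$. Divide each likelihood by the risk of $C$ and maximize again:
$$G_n=\sup_\theta\frac{L_n(\theta)}{R(C_n,\theta)},\qquad H_n=\sup_\gamma\frac{L_n(\gamma)}{R(C_n,\gamma)}.$$
Let $\eta_n$ be the largest $\eta\in(0,1]$ such that
$$I_n(\eta)=\int\{\min(G_n,\eta H_n)+\min(\eta G_n,H_n)\}\,d\mu^n\le\varepsilon_n .$$
These quantities are well defined for large $n$. The new test reverses the decision of $C$ when the reweighted likelihoods strongly contradict it:
\begin{equation}\label{newtest}
C_n'=\big(C_n\cap\{H_n>\eta_nG_n\}\big)\cup\big(C_n^c\cap\{G_n\le\eta_nH_n\}\big).
\end{equation}

\begin{theorem}\label{ThmDom}
Let $C$ be KL-consistent and let $C'$ be given by \eqref{newtest}. For all large $n$,
\begin{equation}\label{noloss}
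R(C_n',\omega)\le(1+\varepsilon_n)R(C_n,\omega)\qquad\mbox{for all }\omega\in\Omega.
\end{equation}
For every compact $F\subset\Omega\setminus\cT$ there is $\delta>0$ such that, for all large $n$,
\begin{equation}\label{gain}
R(C_n',\omega)\le e^{-\delta n}R(C_n,\omega)\qquad\mbox{for all }\omega\in F.
\end{equation}
There is also an admissible weighted likelihood ratio test whose exponent is at least $r$ on $\Omega$ and exceeds $r$ outside $\cT$. Under A3, every tight pair for $r$ is a critical pair, with contact distribution $Q_{\theta\gamma}$.
\end{theorem}

The following theorem answers the question of the introduction.

\begin{theorem}\label{ThmIff}
Under A1--A4, the following statements are equivalent.
\begin{itemize}
\item[(a)] The generalized likelihood ratio test is admissible.
\item[(b)] Some KL-consistent test is admissible.
\item[(c)] The families are parallel in the sense of \eqref{parallel}.
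\end{itemize}
If they hold, every test with $e_C\ge\rho$ has $e_C\equiv\rho$.
\end{theorem}

\subsection{Relaxation of the non-collinearity condition}\label{SecRelax}

Condition A3 cannot simply be dropped. For $N(\theta,1)$, $\theta\in[-2,-1]$, against $N(\gamma,1)$, $\gamma\in[1,2]$, the test rejects when $\bar X>0$. Every pair $(-\gamma,\gamma)$ is tight, so the test is admissible although the families are not parallel. Here the two families have the same score. We show that, at a nondegenerate closest pair, some such coincidence is necessary.

\begin{itemize}
\item[A5] $\Theta\subset R^{d_g}$ and $\Gamma\subset R^{d_h}$. The closest pair $(\theta_*,\gamma_*)$ is unique and interior. With $l_*=l_{\theta_*\gamma_*}$, we have $\log(f_\omega/g_{\theta_*})\in\spn\{1,l_*\}$ only for $\omega=\theta_*,\gamma_*$. Near these two points, $\log f_\omega$ is twice continuously differentiable in $\omega$, with first and second derivatives bounded by functions $W_1$ and $W_2$ such that $\int\bar f\,(W^2+W_1^2+W_2)\,d\mu<\infty$.
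\end{itemize}

Let $S_g$ and $S_h$ be the scores at $\theta_*$ and $\gamma_*$. Let $k_1$ be the dimension of the space of linear relations
$$\mathcal R=\{(u,v)\in R^{d_g+d_h}:v^\top S_h-u^\top S_g\in\spn\{1,l_*\}\}.$$
Let $k_2$ be the nullity of the Hessian of $\rho_{\theta\gamma}$ at the closest pair.

\begin{theorem}\label{ThmLocal}
Assume A1, A2 and A5. If $k_1+k_2<d_g$, then $\cT$ has Lebesgue measure zero in a neighborhood of $\theta_*$. The same holds at $\gamma_*$ if $k_1+k_2<d_h$. In either case, no KL-consistent test is admissible.
\end{theorem}

Suppose that $k_2=0$ and that the coordinates of each score, taken separately, are linearly independent modulo $1$ and $l_*$. Then $k_1\le\min(d_g,d_h)$. Admissibility thus requires that the families have equal dimensions and that their scores span the same space modulo $1$ and $l_*$.

\section{Extensions}\label{SecExt}

\subsection{On misspecification and the Bayes factor}

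Under a moment condition, the bound $r$ is the exact exponent of the generalized likelihood ratio test. No uniqueness assumption of the kind made in \cite[Section 4]{LLY} is needed.

\begin{proposition}\label{PropExact}
Let $\Theta$ and $\Gamma$ be subsets of Euclidean spaces. Suppose that $|\log f_\omega-\log f_{\omega'}|\le S|\omega-\omega'|$ within each family, where $S(X)$ has finite moments of all orders under every $f_\omega$. Then $-n^{-1}\log R(\{LR_n>1\},\omega)\to r(\omega)$ for all $\omega$.
\end{proposition}

The test is then uniformly best among KL-consistent tests, and $\cT$ is exactly the set on which its exponent cannot be raised without a loss elsewhere. Its inadmissibility is the price, paid under correct specification, of being consistent under misspecification.

The factor $1+\varepsilon_n$ in \eqref{noloss} cannot be removed, since a Bayes test minimizes the average risk for each $n$. The requirement $\log\varepsilon_n=o(n)$ is also sharp.

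\begin{proposition}\label{PropBayes}
Let $C_n$ reject when the Bayes factor exceeds one, for two priors of full support whose sum is $\pi$. Let $\delta>0$, and let a test $C'$ satisfy \eqref{noloss} with $\varepsilon_n=e^{-\delta n}$ for large $n$. Then $R(C_n',\omega)/R(C_n,\omega)\to1$ for $\pi$-almost every $\omega$ in the nonempty open set $\{r<\rho+\delta\}$.
\end{proposition}

\subsection{On Cox's centered statistic}

Cox subtracted from $-\log LR_n$ its expectation under $g_{\hat\theta}$, where $\hat\theta$ is the maximum likelihood estimator. In its usual limiting form this expectation is $nK(\hat\theta)$, with $K(\theta)=\min_\gamma D(g_\theta\|h_\gamma)$. In the large deviations regime the test becomes
\begin{equation}\label{coxtest}
C_n=\{\log LR_n>n\,c(\hat\theta)\},
\end{equation}
with $c=b-K$ for a constant $b$. Studentization replaces $b$ by a function of $\theta$, so we allow any continuous $c$. Such tests need not be KL-consistent. We assume the following.

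\begin{itemize}
\item[A6] $g_\theta=g_0e^{\theta^\top T-\varphi(\theta)}$ is a minimal exponential family. The set $\Theta$ is convex, has interior points, and lies in the interior of the natural parameter space. Let $\cV$ be the span of $1$ and the coordinates of $T$. Then $l_{\theta\gamma}\notin\cV$, and $l_{\theta\gamma'}\in\spn\{l_{\theta\gamma}\}+\cV$ only if $\gamma'=\gamma$.
\end{itemize}

\begin{theorem}\label{ThmCox}
Assume A1, A2, A4 and A6, and let $C$ be given by \eqref{coxtest}.

(i) Let $(\theta_*,\gamma_*)$ be a closest pair, with $\theta_*$ interior and $c$ differentiable at $\theta_*$. If $e_C\ge\rho$ on $\Omega$, then $c(\theta_*)=0$ and $\nabla c(\theta_*)=0$.

(ii) If $e_C>0$ on $\Omega$ and $C$ is admissible, then $e_C$ is constant on $\Gamma$.
\end{theorem}

By (i), Cox's test can attain the Chernoff index only if the minimizer of the Chernoff distance happens to be a stationary point of $K$. The centering is meant to make the type I error independent of $\theta$. By (ii), a threshold that depends on $\hat\theta$ is admissible only if it makes the type II exponent independent of $\gamma$.

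\section{Results for non-separated linear models}\label{SecLin}

Let $X_1,\dots,X_n$ be independent $N(\beta,I)$ vectors, regarded as replications of a fixed design. We test $\beta\in U\setminus V$ against $\beta\in V\setminus U$, where $U\ne V$ are the column spaces of two regression models of equal dimension. Let $A=P_U-P_V$ be the difference of the orthogonal projections. The generalized likelihood ratio test selects the model with the smaller residual sum of squares; it rejects when $\bar X^\top A\bar X<0$. We compare it with the test that rejects when
$$\bar X^\top B\bar X<0,\qquad B=A\{I+(I-A^2)^{1/2}\}^{-1}.$$
Neither rule depends on the error variance. Denote their exponents by $e_A$ and $e_B$.

Let $\alpha_1,\dots,\alpha_p\in(0,\pi/2]$ be the nonzero principal angles between $U$ and $V$, with principal vectors $u_j\in U$ and $v_j\in V$. The nonzero eigenvalues of $A$ are $\pm\sin\alpha_j$, and $B$ replaces them by $\pm\tan(\alpha_j/2)$. Let $M$ be the reflection that exchanges each $u_j$ with $v_j$ and fixes the orthogonal complement of these vectors. Both exponents are invariant under $M$, so we state the result for $\beta=\beta_0+\sum_j\beta_ju_j\in U\setminus V$, where $\beta_0\in U\cap V$.

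\begin{theorem}\label{ThmLin}
(i) We have $e_B(\beta)=\frac12\sum_j\beta_j^2\sin^2(\alpha_j/2)$. The test based on $B$ is admissible, and $e_B\ge e_C$ for every test $C$ whose exponent is invariant under $M$.

(ii) We have
$$2(\sqrt2-1)\,e_B(\beta)\le e_A(\beta)\le e_B(\beta).$$
The constant on the left is the best possible over all $U$, $V$ and $\beta$. Equality holds on the right if and only if the angles $\alpha_j$ with $\beta_j\ne0$ are all equal.

(iii) Least squares is admissible if and only if $\alpha_1=\dots=\alpha_p$.
\end{theorem}

Thus least squares is admissible when each model has one predictor of its own. With two or more, and unequal angles, it is exponentially worse at almost every parameter value. It may need up to $(1+\sqrt2)/2\approx1.21$ times as many observations. That an improvement can exist in such models is due to Erez and Feder \cite{EF}. The point of Theorem \ref{ThmLin} is the closed form, its optimality, and the sharp constant.

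\section{Examples}\label{SecEx}

\begin{example}\rm
Consider the lognormal and exponential densities of \cite{LLY},
$$g_\theta(x)=\frac{e^{-(\log x)^2/(2\theta)}}{x\sqrt{2\pi\theta}},\qquad h_\gamma(x)=\gamma^{-1}e^{-x/\gamma},$$
with $\Theta$ and $\Gamma$ nondegenerate compact intervals in $(0,\infty)$. Up to a constant, $l_{\theta\gamma}=\log x+(\log x)^2/(2\theta)-x/\gamma$. Conditions A1--A4 follow, and so does A6 in the natural parameter.

We show that there are finitely many critical pairs. Under $Q^z_{\theta\gamma}$, the variable $Y=\log X$ has density proportional to $e^{-v(y)}$, where
$$v(y)=ky^2/2-zy+ze^y/\gamma,\qquad k=(1-z)/\theta.$$
Put $s=\log\gamma$. Substituting $y+s$ for $y$ gives $\psi_{ss}=k-k^2\operatorname{Var}Y$. For $0<z<1$ this is positive, by the Brascamp--Lieb inequality $\operatorname{Var}Y\le E\{1/v''(Y)\}$ \cite{BL}. The index $\rho_{\theta\gamma}$ is real analytic on $(0,\infty)^2$, its second derivative in $s$ is $\psi_{ss}-\psi_{sz}^2/\psi_{zz}>0$, and it tends to infinity as $|s|\to\infty$. For each $\theta$ it therefore has one stationary point $\gamma(\theta)$ in $\gamma$, and $\gamma(\theta)$ is analytic.

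Next, $\int(g_\theta h_\gamma)^{1/2}$ is at most a constant times $\min(\theta^{1/4},\theta^{-1/4})$. So $\rho_{\theta\gamma}\to\infty$, uniformly in $\gamma$, as $\theta\to0$ or $\infty$. Consider $\theta\mapsto\rho_{\theta\gamma(\theta)}$ and the two functions $\theta\mapsto\rho_{\theta\gamma}$ with $\gamma$ an endpoint of $\Gamma$. They are analytic and not constant, so they have finitely many stationary points in $\Theta$. A critical pair lies on one of these three curves, at a stationary point or at an endpoint of $\Theta$. Hence $\cT$ is finite, and \eqref{gain} applies at all but finitely many parameters.

We turn to Cox's test. For large enough intervals, a closest pair is interior and $e^{\theta_*/2}$ is interior to $\Gamma$. Near $\theta_*$, we then have $K(\theta)=(\theta-\log\theta)/2+\mbox{constant}$. Under $Q_{\theta_*\gamma_*}$, criticality gives $EY^2=\theta_*$ and $Ee^Y=\gamma_*$. Since $Y$ is not normal, the Cram\'er--Rao inequality for location is strict:
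$$1<\operatorname{Var}(Y)\,Ev''(Y)\le\theta_*\{(1-z)/\theta_*+z\}=1+z(\theta_*-1).$$
Thus $\theta_*>1$, in agreement with the numerical value $1.28$ in \cite{LLY}, and $K'(\theta_*)\ne0$. By Theorem \ref{ThmCox}(i), Cox's test with $c=b-K$ falls short of the Chernoff index for every $b$.

Finally, fix $\Theta$ and $\gamma_0\in\Gamma$. If a test \eqref{coxtest} with positive exponent is admissible, feasibility and Theorem \ref{ThmCox}(ii) bound its exponent on $\Omega$ by
$$\max_\theta\max\{D(h_{\gamma_0}\|g_\theta),D(g_\theta\|h_{\gamma_0})\}.$$
This also bounds $\rho_{\theta\gamma}$ at every tight pair. But $\min_\theta\rho_{\theta\gamma}\to\infty$ as $\gamma\to\infty$. For large enough $\Gamma$, no continuous $c$ gives an admissible test with positive exponent.
\end{example}

\begin{example}\rm
On the circle, consider the von Mises and wrapped Cauchy location families
$$g_\theta(x)\propto e^{\kappa\cos(x-\theta)},\qquad h_\gamma(x)\propto\{1+s^2-2s\cos(x-\gamma)\}^{-1},$$
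with $\kappa>0$ and $0<s<1$ fixed. Up to a constant, $\log h_\gamma=2\sum_{j\ge1}j^{-1}s^j\cos j(x-\gamma)$. In a relation $l_{\theta'\gamma'}=\lambda l_{\theta\gamma}+\lambda'$, the second and third Fourier coefficients force $\gamma'=\gamma$ and $\lambda=1$. The first then gives $\theta'=\theta$. So A1--A4 hold. The families are parallel by rotation invariance, and the generalized likelihood ratio test is admissible.
\end{example}

\section{Concluding remarks}\label{SecEnd}

The Chernoff index is decided at the closest pair. Under A3, the generalized likelihood ratio test loses an exponential factor at every parameter outside the critical pairs, and this factor can be recovered without lowering any exponent. To recover it, one must give up selecting the closer family under some distributions outside both models.

The general results assume compact parameter spaces. Theorems \ref{ThmLocal} and \ref{ThmCox} give necessary conditions only. We have not classified the admissible cases among families with a common score space, of which the Poisson and geometric families are an example.

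\appendix

\section{Proof of Proposition \ref{PropReview}}

We use two lemmas, proved in Appendix \ref{AppLem}.

\begin{lemma}\label{LemLow}
For each $Q\in\cQ$ there is a sequence $\delta_n\to0$ such that, for large $n$, every event $E$ with $Q^n(E)\ge1/2$ satisfies $P_\omega(E)\ge e^{-n\{D_Q(\omega)+\delta_n\}}$ for all $\omega$.
\end{lemma}

\begin{lemma}\label{LemCover}
Let $a_n$ and $a$ be bounded functions on $\Omega$. Suppose that, for each $\omega$ and $\delta>0$, there is a neighborhood of $\omega$ on which $a_n\le a(\omega)+\delta$ for all large $n$. Then, for compact $F\subset\Theta$ and $F'\subset\Gamma$,
$$\limsup_{n\to\infty}\frac1n\log\int\min\Big(\sup_Fe^{na_n}L_n,\ \sup_{F'}e^{na_n}L_n\Big)d\mu^n\le-\inf_{F\times F'}\sigma_a.$$
\end{lemma}

(i) The definition of $C^a$ gives
$$e^{na(\theta)}P_\theta(C^a_n)\le\int\min\Big\{e^{na(\theta)}L_n(\theta),\ \sup_\Gamma e^{na}L_n\Big\}d\mu^n.$$
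Apply Lemma \ref{LemCover} with $a_n=a$, $F=\{\theta\}$ and $F'=\Gamma$. The type II error is handled in the same way.

(ii) For each $Q\in\cQ$, one of $Q^n(C_n)$ and $Q^n(C_n^c)$ is at least $1/2$ infinitely often. By Lemma \ref{LemLow}, either $e_C\le D_Q$ on $\Theta$ or $e_C\le D_Q$ on $\Gamma$. Taking $Q=h_\gamma$ and $Q=g_\theta$ shows that a positive $e_C$ is bounded. Since $D_Q$ is continuous, the same alternative holds for the upper semicontinuous envelope $\bar e$ of $e_C$. By \eqref{slack}, both $e_C$ and $\bar e$ are feasible.

If $C$ is admissible, comparison with $C^{\bar e}$ gives $e_C=\bar e$ and $s_{\bar e}\equiv0$. The infima defining $s_{\bar e}$ are attained, because $\sigma_{\bar e}$ is lower semicontinuous. So every parameter belongs to a tight pair. Conversely, if every parameter belongs to a tight pair, then any feasible profile above $e_C$ equals $e_C$, and $C$ is admissible.

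(iii) Let $a^*(\theta)$ be the largest $t$ such that
$$\max_z\{\psi_{\theta\gamma}(z)-(1-z)t-za(\gamma)\}\ge0\quad\mbox{for all }\gamma.$$
Then $a(\theta)\le a^*(\theta)\le\min_\gamma D(h_\gamma\|g_\theta)$. The condition is closed in $(\theta,t)$, so $a^*$ is upper semicontinuous on $\Theta$. Define $a^*$ on $\Gamma$ in the same way, using $a^*$ on $\Theta$. The resulting profile is feasible. If $a'\ge a^*$ is feasible, the two definitions give $a'\le a^*$ on $\Theta$ and on $\Gamma$. By (i) and (ii), $C^{a^*}$ has exponent $a^*$ and is admissible.

\section{Proof of Lemma \ref{LemContact}}\label{AppContact}

We have $\Delta(h_\gamma)>0>\Delta(g_\theta)$. On each family, $r$ is thus an infimum of a nonempty set of continuous functions, so it is bounded and upper semicontinuous. If $\Delta(Q)>0$, some $\gamma$ has $D_Q(\gamma)<D_Q(\theta)$, and \eqref{ident} gives $D_Q(\theta)\ge\rho_{\theta\gamma}$. This proves the lower bound on $\Theta$; the bound on $\Gamma$ is symmetric. Lemma \ref{LemLow} gives $e_C\le r$ for KL-consistent $C$.

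Now suppose that $\sigma_r(\theta,\gamma)\le0$. Let $Q=Q^z_{\theta\gamma}$ be the contact distribution, with density $q$, so that $D_Q(\theta)\le r(\theta)$ and $D_Q(\gamma)\le r(\gamma)$. Write $l=l_{\theta\gamma}$ and $k_\omega=\log(f_\omega/q)$. For bounded $u$ with $E_Qu=0$ and small $t>0$, let $dQ_t=(1+tu)\,dQ$. Then $Q_t\in\cQ$ and
\begin{equation}\label{perturb}
D_{Q_t}(\omega)=D_Q(\omega)-tE_Q(uk_\omega)+D(Q_t\|Q),\qquad D(Q_t\|Q)=O(t^2).
\end{equation}
Up to constants, $k_\theta=-zl$ and $k_\gamma=(1-z)l$.

If $E_Q(ul)<0$, then $D_{Q_t}(\theta)<r(\theta)$ for small $t>0$. For $z>0$ this follows from \eqref{perturb}, and for $z=0$ from $D_Q(\theta)=0<r(\theta)$. A symmetric statement holds for $\gamma$. By the definition of $r$, for small $t>0$,
\begin{equation}\label{sign}
E_Q(ul)<0\ \Rightarrow\ \Delta(Q_t)\le0,\qquad E_Q(ul)>0\ \Rightarrow\ \Delta(Q_t)\ge0.
\end{equation}
Both cases occur, as $l$ is not constant. Letting $t\to0$ gives $\Delta(Q)=0$.

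Let $\bar\Theta$ and $\bar\Gamma$ be the compact sets of minimizers of $D_Q$ over $\Theta$ and $\Gamma$. Since $\Delta(Q)=0$, their points minimize $D_Q$ over $\Omega$. The last term in \eqref{perturb} does not depend on $\omega$. Differentiating a minimum of affine functions of $t$ therefore gives
$$\Lambda(u):=\lim_{t\downarrow0}\frac{\Delta(Q_t)}t=\max_{\omega\in\bar\Gamma}E_Q(uk_\omega)-\max_{\omega\in\bar\Theta}E_Q(uk_\omega).$$
The function $\Lambda$ is continuous in the supremum norm. By \eqref{sign},
\begin{equation}\label{Lambda}
\Lambda(u)=0\quad\mbox{whenever}\quad E_Qu=E_Q(ul)=0.
\end{equation}

These $u$ form the dual of the Banach space $L^1(Q)/\spn\{1,l\}$. The map $\omega\mapsto k_\omega$ is continuous into this space, so the images $K_g$ and $K_h$ of $\bar\Theta$ and $\bar\Gamma$ are compact. By \eqref{Lambda} they have the same support function, and hence the same closed convex hull. The closed convex hull of a nonempty compact set in a Banach space is compact, has an extreme point, and has all its extreme points in the original set \cite[Theorems 3.20, 3.23, 3.25]{rudin}. Thus $K_g\cap K_h\ne\emptyset$. In other words,
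$$l_{\bar\theta\bar\gamma}=k_{\bar\gamma}-k_{\bar\theta}\in\spn\{1,l\}\quad\mbox{for some }\bar\theta\in\bar\Theta,\ \bar\gamma\in\bar\Gamma.$$

It remains to exclude $\sigma_r(\theta,\gamma)<0$. In that case $D_{Q_t}(\theta)<r(\theta)$ and $D_{Q_t}(\gamma)<r(\gamma)$ for every bounded centered $u$ and small $t$. So $\Delta(Q_t)=0$, and $\Lambda$ vanishes identically. The same argument in $L^1(Q)/\spn\{1\}$ shows that some $l_{\bar\theta\bar\gamma}$ is constant, contrary to A1.

\section{Proof of Theorem \ref{ThmDom}}

Put $a_n(\omega)=-n^{-1}\log R(C_n,\omega)$. Given $\theta$ and $\delta>0$, choose $Q$ with $\Delta(Q)>0$ and $D_Q(\theta)<r(\theta)+\delta$. Lemma \ref{LemLow} gives $a_n\le D_Q+o(1)$ uniformly on $\Theta$. The same argument applies on $\Gamma$. Hence, for large $n$, the risks are bounded away from zero on $\Omega$, and Lemma \ref{LemCover} applies with $a=r$.

The functions $G_n$ and $H_n$ are measurable, being continuous functionals of $L_n\in C(\Omega)$, and are integrable by A2. So $I_n$ is continuous and nondecreasing with $I_n(0+)=0$, and $\eta_n$ exists. From \eqref{newtest},
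$$\frac{P_\theta(C_n')}{R(C_n,\theta)}\le1+\int_{\{G_n\le\eta_nH_n\}}G_n\,d\mu^n\le1+\varepsilon_n .$$
The same calculation on $\Gamma$ completes the proof of \eqref{noloss}.

We next show that $\eta_n=e^{-o(n)}$. Let $r'$ be obtained from $r$ by subtracting $\delta>0$ on one of the two families. For every pair, $\sigma_r\ge0$ and the maximizing $z$ lies in $(0,1)$. Thus $\sigma_{r'}>0$ everywhere, and $\min\sigma_{r'}>0$ by lower semicontinuity. By Lemma \ref{LemCover}, both terms of $I_n(e^{-\delta n})$ decay exponentially. Since $\log\varepsilon_n=o(n)$, we get $\eta_n\ge e^{-\delta n}$ for large $n$.

On $C_n'$ we have $G_n\le H_n/\eta_n$. For compact $F\subset\Theta\setminus\cT$, it follows that
$$\sup_{\theta\in F}\frac{P_\theta(C_n')}{R(C_n,\theta)}\le\frac1{\eta_n}\int\min\Big(\sup_Fe^{na_n}L_n,\,H_n\Big)d\mu^n\le\exp\Big\{-n\min_{F\times\Gamma}\sigma_r+o(n)\Big\}.$$
The minimum is positive. The case $F\subset\Gamma\setminus\cT$ is symmetric, and \eqref{gain} follows.

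The test $C^r$ has exponent at least $r+s_r$, and $s_r>0$ outside $\cT$. Proposition \ref{PropReview}(iii), applied to this exponent, gives the admissible test.

Finally, let $(\theta,\gamma)$ be tight for $r$, with contact distribution $Q=Q^z_{\theta\gamma}$. Under A3, Lemma \ref{LemContact} shows that $\theta$ and $\gamma$ both minimize $D_Q$ over $\Omega$. Then $\psi'_{\theta\gamma}(z)=0$ by \eqref{ident}. So $Q=Q_{\theta\gamma}$ and the pair is critical.

\section{Proof of Theorem \ref{ThmIff}}

The following lemma is also proved in Appendix \ref{AppLem}.

\begin{lemma}\label{LemFlat}
Assume A4 and let $a$ be a feasible profile. Suppose that every $\gamma$ belongs to a tight pair whose contact distribution $Q$ satisfies $D_Q(\gamma)=\min_\Gamma D_Q$. Then $a$ is constant on $\Gamma$. The same holds with the families exchanged.
\end{lemma}

Clearly (a) implies (b). Under (b), Theorem \ref{ThmDom} and $e_C\le r$ give $\cT=\Omega$. By the last assertion of that theorem and Lemma \ref{LemFlat}, $r$ is constant on each family. A closest pair is tight for the profile $\rho$, and $r\ge\rho$ is feasible. Hence
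\begin{equation}\label{rstar}
r(\theta_*)=r(\gamma_*)=\rho\quad\mbox{at every closest pair},
\end{equation}
a fact that needs only A1 and A2. So $r\equiv\rho$, and the lower bounds of Lemma \ref{LemContact} give (c).

Under (c), every parameter belongs to a tight pair for the profile $\rho$. Every test with $e_C\ge\rho$ then has $e_C\equiv\rho$. The generalized likelihood ratio test has exponent at least $\rho$ by Proposition \ref{PropReview}(i), so it is admissible.

\section{Proof of Theorem \ref{ThmLocal}}

Write $Q_*=Q^{z_*}_{\theta_*\gamma_*}$ for $Q_{\theta_*\gamma_*}$, and $E_*$ for its expectation. Lemma \ref{LemContact} attaches to each tight pair for $r$ a vector $y=(\theta,\gamma,\bar\theta,\bar\gamma,z,\lambda,\lambda')$, where $Q^z_{\theta\gamma}$ is the contact distribution and $l_{\bar\theta\bar\gamma}=\lambda l_{\theta\gamma}+\lambda'$. Put $y_*=(\theta_*,\gamma_*,\theta_*,\gamma_*,z_*,1,0)$.

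\paragraph{Localization.} We claim that $\theta\to\theta_*$ forces $y\to y_*$. Pass to a subsequence along which $(\gamma,\bar\theta,\bar\gamma,z)\to(\gamma',\bar\theta',\bar\gamma',z')$, and let $Q'=Q^{z'}_{\theta_*\gamma'}$. For the contact distribution $Q$,
$$D_Q(\bar\gamma)=D_Q(\bar\theta)\le D_Q(\theta)=r(\theta).$$
Upper semicontinuity and \eqref{rstar} give $D_{Q'}(\bar\theta')\le\rho$ and $D_{Q'}(\bar\gamma')\le\rho$. By \eqref{ident}, $(\bar\theta',\bar\gamma')$ is the closest pair and $D(Q'\|Q_*)=0$. Thus $z'l_{\theta_*\gamma'}-z_*l_*$ is constant. This implies $z'>0$, then $\gamma'=\gamma_*$ by A5, and then $z'=z_*$. Both $l_{\theta\gamma}$ and $l_{\bar\theta\bar\gamma}$ tend to $l_*$ in $L^2(Q_*)$, so $(\lambda,\lambda')\to(1,0)$. The claim follows.

\paragraph{Dimension count.} For $y$ near $y_*$, the points $\bar\theta$ and $\bar\gamma$ are interior minimizers of $D_Q$ with the same value. Hence $\Phi(y)=0$, where $Q=Q^z_{\theta\gamma}$ and
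$$\Phi(y)=\big(E_Q\nabla\log g_{\bar\theta},\ E_Q\nabla\log h_{\bar\gamma},\ E_Ql_{\bar\theta\bar\gamma},\ l_{\bar\theta\bar\gamma}-\lambda l_{\theta\gamma}-\lambda'\big).$$
By A5, $\Phi$ is continuously differentiable near $y_*$, with last component in $L^2(Q_*)$, and $\Phi(y_*)=0$. Compose $\Phi$ with the orthogonal projection onto the range of $\Phi'(y_*)$. The implicit function theorem then places the zeros of $\Phi$ near $y_*$ in a $C^1$ manifold of dimension $\dim\ker\Phi'(y_*)$.

Let $S$ be the vector formed by $S_g$ and $S_h$. Since $\Phi(y_*)=0$, we have $E_*S=0$ and $E_*l_*=0$. Define
\begin{gather*}
Z=\operatorname{diag}\{(1-z_*)I_{d_g},\,z_*I_{d_h}\},\qquad
J=-E_*\operatorname{diag}(\nabla^2\log g_{\theta_*},\nabla^2\log h_{\gamma_*}),\\
\Sigma=E_*(SS^\top)-E_*(Sl_*)E_*(Sl_*)^\top/E_*l_*^2 .
\end{gather*}
Let $w$ denote an increment of $(\theta,\gamma)$. At the closest pair,
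$$\psi_{ww}=ZJ-ZE_*(SS^\top)Z,\qquad\psi_{wz}=-ZE_*(Sl_*),\qquad\psi_{zz}=-E_*l_*^2.$$
The Hessian of $\rho_{\theta\gamma}=\max_z\psi_{\theta\gamma}(z)$ is therefore $\mathsf H=ZJ-Z\Sigma Z$.

Let $(w,\bar w,\dot z,\dot\lambda,\dot\lambda')\in\ker\Phi'(y_*)$. The derivative of the log-density of $Q$ in this direction is $\xi=S^\top Zw+\dot z\,l_*$. The first three components of $\Phi$ give
$$E_*(\xi S)=J\bar w,\qquad E_*(\xi l_*)=0.$$
Thus $w$ determines $\dot z$, and $\Sigma Zw=J\bar w$. With $d=w-\bar w$, this reads $\mathsf Hw=ZJd$. The last component shows that $d\in\mathcal R$ and that $d$ determines $(\dot\lambda,\dot\lambda')$. The space $\{(w,d):d\in\mathcal R,\ \mathsf Hw=ZJd\}$ has dimension at most $k_1+k_2$.

Near $\theta_*$, the set $\cT$ thus lies in a $C^1$ image of a manifold of dimension at most $k_1+k_2$. It is a null set if $k_1+k_2<d_g$. The argument at $\gamma_*$ is symmetric. In either case $\cT\ne\Omega$, and Theorem \ref{ThmDom} gives inadmissibility.

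\section{Proofs of Propositions \ref{PropExact} and \ref{PropBayes}}

\paragraph{Proposition \ref{PropExact}.} Fix $\theta$. Lemma \ref{LemLow} gives $P_\theta(LR_n>1)\ge e^{-nr(\theta)-o(n)}$. For the upper bound, fix $\delta>0$ and an $e^{-\delta n}$-net of $\Gamma\subset R^{d_h}$ with $O(e^{d_h\delta n})$ points. By Markov's inequality, $P_\theta\{\sum_iS(X_i)>e^{\delta n}\}$ decays faster than every exponential. Outside this event, $LR_n\ge1$ implies that, for some $\gamma$ in the net, the event
$$E=\Big\{\sum_{i=1}^n l_{\theta'\gamma}(X_i)\ge-1\mbox{ for all }\theta'\Big\}$$
occurs.

We bound $P_\theta(E)$, if positive, by the conditioning argument of Csisz\'ar \cite{csiszar}. Let $Q\in\cQ$ be the law of $X_1$ under $P_\theta(\cdot\mid E)$. Exchangeability gives $E_Ql_{\theta'\gamma}\ge-1/n$ for all $\theta'$. Superadditivity of divergence from a product measure gives $nD_Q(\theta)\le-\log P_\theta(E)$. Let $Q'=(1-t)Q+th_\gamma$ with $t=2/(n\rho)$. Since $D(h_\gamma\|g_{\theta'})\ge\rho$, we have $\Delta(Q')\ge1/n$. By convexity,
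$$r(\theta)\le D_{Q'}(\theta)\le D_Q(\theta)+O(1/n),$$
uniformly in $\gamma$. So $P_\theta(E)\le e^{-nr(\theta)+O(1)}$. Sum over the net and let $\delta\to0$. The type II error is symmetric.

\paragraph{Proposition \ref{PropBayes}.} The set $\{r<\rho+\delta\}$ is open by upper semicontinuity and nonempty by \eqref{rstar}. Write $R_n$ and $R_n'$ for the two risks. The integral $\int R_n\,d\pi$ equals the integral of the smaller marginal likelihood. It is at most $e^{-n\rho+o(n)}$, by Lemma \ref{LemCover} with $a_n=a=0$. Since $C_n$ minimizes the average risk,
$$\int(R_n-R_n')_+\,d\pi\le\int(R_n'-R_n)_+\,d\pi\le e^{-n(\rho+\delta)+o(n)}.$$
For each rational $b<\rho+\delta$, the series $\sum_ne^{nb}(R_n-R_n')_+$ is therefore finite almost everywhere. Lemma \ref{LemLow} gives $R_n(\omega)\ge e^{-nr(\omega)-o(n)}$. So $(1-R_n'/R_n)_+\to0$ almost everywhere on $\{r<\rho+\delta\}$. Together with \eqref{noloss}, this proves the claim.

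\section{Proof of Theorem \ref{ThmCox}}

By A6, $|T|$ is at most a constant times $1+W$. For $Q\in\cQ$, the minimizer $\theta_Q$ of $D_Q$ over $\Theta$ is unique and is a continuous function of $E_QT$. Also $\hat\theta\to\theta_Q$ almost surely under $Q$. Put $\Delta_c(Q)=\Delta(Q)-c(\theta_Q)$. By Lemma \ref{LemLow}, $\Delta_c(Q)>0$ implies $e_C\le D_Q$ on $\Theta$, and $\Delta_c(Q)<0$ implies $e_C\le D_Q$ on $\Gamma$.

Let $(\theta,\gamma)$ be tight for $e_C$, with contact distribution $Q$, and use the notation of Appendix \ref{AppContact}. The argument given there shows that \eqref{sign} holds with $\Delta_c$ in place of $\Delta$, and that $\Delta_c(Q)=0$.

(i) The closest pair is tight for both $e_C$ and $r$, with contact distribution $Q=Q_{\theta_*\gamma_*}$. It is critical, so $\theta_Q=\theta_*$ and $\Delta(Q)=0$. Hence $c(\theta_*)=0$. Since $\theta_*$ is interior, $\nabla\varphi(\theta_{Q_t})=E_{Q_t}T$ for small $t$. Therefore
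$$\lim_{t\downarrow0}\frac{\Delta_c(Q_t)}t=\Lambda(u)-E_Q(u\,\zeta^\top T),\qquad\zeta=\{\nabla^2\varphi(\theta_*)\}^{-1}\nabla c(\theta_*).$$
When $E_Qu=E_Q(ul)=0$, this limit vanishes by \eqref{sign} and continuity in $u$, and $\Lambda(u)$ vanishes by \eqref{Lambda}. Thus $\zeta^\top T\in\spn\{1,l\}$. Since $l\notin\cV$ and the family is minimal, $\zeta=0$.

(ii) By Proposition \ref{PropReview}, each $\gamma$ belongs to a tight pair $(\theta,\gamma)$. Let $Q$ be its contact distribution, and let $\bar\gamma$ minimize $D_Q$ over $\Gamma$. Consider bounded $u$ that are orthogonal to $\cV$ under $Q$. For these, $\theta_{Q_t}=\theta_Q$, and
$$\Delta_c(Q_t)\ge E_{Q_t}l_{\theta_Q\bar\gamma}-c(\theta_Q)=\Delta_c(Q)+tE_Q(ul_{\theta\bar\gamma})=tE_Q(ul_{\theta\bar\gamma}).$$
So $E_Q(ul_{\theta\gamma})<0$ implies $E_Q(ul_{\theta\bar\gamma})\le0$. The first of these linear functionals is nonzero, because $l_{\theta\gamma}\notin\cV$. The second must then be a multiple of it. This means that $l_{\theta\bar\gamma}\in\spn\{l_{\theta\gamma}\}+\cV$, and A6 gives $\bar\gamma=\gamma$. Lemma \ref{LemFlat} completes the proof.

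\section{Proof of Theorem \ref{ThmLin}}

The planes $\spn\{u_j,v_j\}$ are mutually orthogonal, and $A$ vanishes on their orthogonal complement. In the $j$th plane choose orthonormal coordinates $(s_j,t_j)$ in which $u_j$ and $v_j$ are $(\cos(\alpha_j/2),\pm\sin(\alpha_j/2))$. Then
$$y^\top Ay=2\sum_j\sin\alpha_j\,s_jt_j,\qquad y^\top By=2\sum_j\tan(\alpha_j/2)\,s_jt_j .$$
Both forms are indefinite, so the closure of $\{y^\top Ay<0\}$ is $\{y^\top Ay\le0\}$, and likewise for $B$. By Cram\'er's theorem for Gaussian means, $2e_A(\beta)$ and $2e_B(\beta)$ are the squared distances from $\beta$ to these closed sets. The point $y_0=(\beta+M\beta)/2$ has all $t_j=0$, so it lies in both. Hence both exponents are at most
$$e_0=\tfrac12|\beta-y_0|^2=\tfrac12\sum_j\beta_j^2\sin^2(\alpha_j/2).$$

For $0\le\kappa<1$, minimizing a positive definite quadratic gives
\begin{equation}\label{quad}
\min_{s,t}\big\{|(s,t)-\beta_ju_j|^2+2\kappa st\big\}=\beta_j^2\,\frac{\kappa(\sin\alpha_j-\kappa)}{1-\kappa^2}.
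\end{equation}
At $\kappa=\tan(\alpha_j/2)$ the right side is $\beta_j^2\sin^2(\alpha_j/2)$. By continuity, this remains a lower bound when $\alpha_j=\pi/2$ and $\kappa=1$.

(i) Summing over $j$ gives $|y-\beta|^2+y^\top By\ge2e_0$ for all $y$. So $e_B(\beta)=e_0=|\beta-M\beta|^2/8$, which is the Chernoff index of the pair $(\beta,M\beta)$. Apply Proposition \ref{PropReview}(ii) to this two-point problem. No test has an exponent that is at least $e_0$ at both points and exceeds $e_0$ at one of them. Both remaining assertions follow.

(ii) For $0\le\lambda<1$, \eqref{quad} gives
\begin{equation}\label{dual}
2e_A(\beta)\ge\min_y\{|y-\beta|^2+\lambda y^\top Ay\}=\sum_j\beta_j^2F_j(\lambda),\qquad F_j(\lambda)=\frac{\lambda(1-\lambda)\sin^2\alpha_j}{1-\lambda^2\sin^2\alpha_j}.
\end{equation}
At $\lambda_0=2^{-1/2}$,
\begin{equation}\label{ratio}
\frac{F_j(\lambda_0)}{\sin^2(\alpha_j/2)}=2(\sqrt2-1)\,\frac{1+\cos\alpha_j}{1+\cos^2\alpha_j}\ge2(\sqrt2-1).
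\end{equation}
This proves the lower bound.

For sharpness, take $p=2$, $\alpha_1=\pi/2$ and $\alpha_2$ small. Then $F_1(\lambda)=\lambda/(1+\lambda)$, and $F_1'(\lambda_0)>0>F_2'(\lambda_0)$. Choose $\beta_1,\beta_2\ne0$ with $\sum_j\beta_j^2F_j'(\lambda_0)=0$. This derivative equals $y^\top Ay$ at the minimizer $y$ in \eqref{dual}, so \eqref{dual} is an equality at $\lambda_0$. Thus $e_A/e_B$ is a weighted average of the two ratios in \eqref{ratio}. It tends to $2(\sqrt2-1)$ as $\alpha_2\to0$.

If $e_A(\beta)=e_0$, then $y_0$ is a nearest point of $\{y^\top Ay\le0\}$ to $\beta$. Since $Ay_0\ne0$, we have $\beta-y_0=\lambda Ay_0$ for some $\lambda$. In the $j$th plane this reads
$$\beta_j\sin(\alpha_j/2)=\lambda\beta_j\sin\alpha_j\cos(\alpha_j/2).$$
So $\lambda=1/(1+\cos\alpha_j)$ whenever $\beta_j\ne0$, and these angles are equal. Conversely, if they all equal $\alpha$, take $\lambda=1/(1+\cos\alpha)\le1$. The planes with $\beta_j\ne0$ contribute at least $2e_0$ to $|y-\beta|^2+\lambda y^\top Ay$, by \eqref{quad}. The other planes contribute nonnegative terms. Hence $e_A(\beta)=e_0$.

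(iii) If all angles are equal, then $e_A=e_B$, and least squares is admissible by (i). Otherwise (ii) shows that the test based on $B$ improves on it.

\section{Proofs of Lemmas \ref{LemLow}, \ref{LemCover} and \ref{LemFlat}}\label{AppLem}

\paragraph{Lemma \ref{LemLow}.} Choose $\delta_n'\to0$ so that, for large $n$, the supremum in \eqref{ulln} is at most $\delta_n'$ on an event of $Q^n$-probability at least $3/4$. Integrating the likelihood ratio over its intersection with $E$ gives $P_\omega(E)\ge\frac14e^{-n\{D_Q(\omega)+\delta_n'\}}$.

\paragraph{Lemma \ref{LemCover}.} Fix $\delta>0$. For $(\theta,\gamma)\in F\times F'$, let $z$ be the maximizer in \eqref{slack}. By A2 and dominated convergence, there are neighborhoods $N$ of $\theta$ and $N'$ of $\gamma$ with
$$\int\Big(\sup_Nf_\omega\Big)^{1-z}\Big(\sup_{N'}f_\omega\Big)^zd\mu\le e^{-\psi_{\theta\gamma}(z)+\delta}.$$
Shrink them so that the assumed bounds on $a_n$ hold. Since $\min(x,y)\le x^{1-z}y^z$, for large $n$
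$$\int\min\Big(\sup_Ne^{na_n}L_n,\ \sup_{N'}e^{na_n}L_n\Big)d\mu^n\le e^{-n\{\sigma_a(\theta,\gamma)-2\delta\}}.$$
Finitely many products $N\times N'$ cover $F\times F'$. The minimum of the two suprema is the supremum, over pairs, of the minimum. The integrand of the lemma is therefore at most the sum of these finitely many integrands. Let $n\to\infty$ and then $\delta\to0$.

\paragraph{Lemma \ref{LemFlat}.} Let $Q_\gamma$ be the contact distribution attached to $\gamma$. By \eqref{touch}, $a=\inf_\gamma D_{Q_\gamma}$ on $\Gamma$. These functions are equicontinuous, because $D_{Q^z_{\theta\gamma}}(\omega)$ is jointly continuous on a compact set. So $a$ is continuous on $\Gamma$.

If $\gamma$ lies in the manifold of A4, the gradient of $D_{Q_\gamma}$ vanishes at $\gamma$. In local coordinates, \eqref{touch} then gives
$$a(\gamma')\le D_{Q_\gamma}(\gamma')=a(\gamma)+o(|\gamma'-\gamma|).$$
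A continuous function whose upper right Dini derivative is nowhere positive is nonincreasing. Thus $a$ is nonincreasing along every smooth path in the manifold, in both directions. It is constant there by connectedness, and on $\Gamma$ by continuity.

\end{document}
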